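# A Counting Proof of Learnability From Multi-Dimensional Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-dimensional partial label learning (MDPL), each label of an instance is observed only through a set of candidates. Wang *et al.* [2020a] showed that a realizable MDPL problem is PAC-learnable when the partial hamming loss is at least a fixed fraction of the true hamming loss. In this paper, we give a short and self-contained proof of their theorem. The main observation is that if a bad hypothesis is likely to fit the whole sample, then bad hypotheses must produce many different error patterns on that sample. Summing over the patterns by the binomial theorem replaces the usual symmetrization and concentration arguments. The proof covers every empirical risk minimizer and reduces the original sample complexity from quadratic to nearly linear in the inverse accuracy.

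## 1 Introduction

Multi-dimensional classification predicts several class variables at once, such as the place, the weather and the breed of dog in a photograph. Annotators can often narrow each variable down to a few values without being able to name the right one. *Multi-dimensional partial label learning* (MDPL) [Wang *et al.*, 2020a] asks for an accurate classifier from such candidate sets alone.

The natural learner is empirical risk minimization (ERM) with the *partial hamming loss*, which counts the predictions that fall outside their candidate sets. The main theorem of Wang *et al.* [2020a] states that learning is possible in the realizable case if this loss dominates a positive multiple of the true loss. The difficulty is to show that a hypothesis which respects the candidate sets of the sample also respects those of most new examples. Earlier proofs obtain this from a general theorem of VC theory, or repeat the double-sampling argument behind that theorem.

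Our contribution is to replace this step by one count. Let $p$ be the probability that some hypothesis with error rate above $\eta$ fits all $n$ examples. We show that each subset $T$ of the sample is the exact error set of some hypothesis with probability at least $p\eta^{|T|}$. The expected number of error sets is therefore at least $p(1+\eta)^n$. A classical induction, which we include, shows that the number of error sets grows subexponentially in $n$, so $p$ is exponentially small. No external result is used.

## 2 Related Work

### 2.1 Partial Label Learning

Cour *et al.* [2011] related the partial loss to the true loss through the ambiguity degree. The closest predecessor of the MDPL theorem is due to Liu and Dietterich [2014], who treated a single class variable. They proved ERM learnability by double sampling under small ambiguity degree, and also bounded the VC-dimension of an induced binary class. Wang *et al.* [2020a] take the second route for several class variables, and then invoke the fundamental theorem of statistical learning [Shalev-Shwartz and Ben-David, 2014]. Wang *et al.* [2020b] handle general indirect supervision under a similar ratio condition, using Rademacher complexity.

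### 2.2 Realizable PAC Learning

The standard analysis of consistent hypotheses has a combinatorial part and a probabilistic part. The first bounds the number of labelings of a sample [Sauer, 1972; Natarajan, 1989; Haussler and Long, 1995]. Our Lemma 2 is a convenient form of that bound, and its induction is the classical one. The second is the double-sampling method [Vapnik and Chervonenkis, 1971; Haussler and Welzl, 1987; Blumer *et al.*, 1989], which our Lemma 1 replaces. Comparing an expected number of configurations with a worst-case count is in the spirit of Clarkson and Shor [1989], but we are not aware of an earlier appearance of Lemma 1 or its proof.

## 3 Learning Framework

Let $\mathcal{X}$ be the input space and $\mathcal{Y}=\mathcal{C}_1\times\dots\times\mathcal{C}_d$ the output space, of finite size $K\ge 2$. A distribution $\mathcal{D}$ generates triples $(\boldsymbol{x},Y,S)$, where $Y=(y_1,\dots,y_d)$, $S=(s_1,\dots,s_d)$ and $y_i\in s_i\subseteq\mathcal{C}_i$. The learner sees only the pairs $(\boldsymbol{x},S)$ from $n$ independent draws. For a hypothesis $h=(h^1,\dots,h^d)$ in a space $\mathcal{H}\subseteq\mathcal{Y}^{\mathcal{X}}$, the *hamming loss* and the *partial hamming loss* are

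$$\mathcal{L}^H_{\mathcal{D}}(h)=\frac1d\sum_{i=1}^d\Pr[h^i(\boldsymbol{x})\ne y_i],\qquad \mathcal{L}^P_{\mathcal{D}}(h)=\frac1d\sum_{i=1}^d\Pr[h^i(\boldsymbol{x})\notin s_i].$$

We say that $h$ *misses* an example if $h^i(\boldsymbol{x})\notin s_i$ for some $i$. Thus $h$ misses a random example with probability at least $\mathcal{L}^P_{\mathcal{D}}(h)$. An *ERM hypothesis* minimizes the empirical partial hamming loss over $\mathcal{H}$. The problem is *realizable* if $\mathcal{L}^H_{\mathcal{D}}(h^*)=0$ for some $h^*\in\mathcal{H}$.

A class of functions *shatters* a set $I$ if two distinct labels can be assigned to each point of $I$ so that the class realizes all $2^{|I|}$ choices between them. The *Natarajan dimension* $\mathrm{Ndim}$ is the largest size of a shattered set. For two labels it is the VC-dimension. We write $G(n)$ for the maximum, over $\boldsymbol{x}_1,\dots,\boldsymbol{x}_n$, of the number of labelings $(h(\boldsymbol{x}_1),\dots,h(\boldsymbol{x}_n))$ with $h\in\mathcal{H}$.

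Wang *et al.* [2020a] specify the hypothesis space within their proof. It is a *one-versus-all space*: each hypothesis applies a fixed decoding rule to the outputs of $K$ binary classifiers, taken from a class of VC-dimension $\tau$. They use this structure only to bound $\mathrm{Ndim}(\mathcal{H})$. We treat both these spaces and arbitrary spaces of finite Natarajan dimension, and show in Section 4.2 that the finiteness cannot be dropped.

Logarithms are natural. As usual, the events we consider are taken to be measurable. Section 4.2 shows that measurability of the learner alone is enough.

## 4 Learnability of MDPL

In this section, we prove the theorem and then discuss its assumptions and the earlier proofs.

### 4.1 Dependent Case

We allow arbitrary dependence among the labels and candidate sets. The condition of Wang *et al.* [2020a] is that, for some $\gamma>0$,

$$\mathcal{L}^P_{\mathcal{D}}(h)\ge\gamma\,\mathcal{L}^H_{\mathcal{D}}(h)\quad\text{for all }h\in\mathcal{H}\text{ with }\mathcal{L}^H_{\mathcal{D}}(h)>0. \tag{1}$$

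Decreasing $\gamma$ preserves the condition, so we take $\gamma\le1$.

**Theorem 1.** *A realizable MDPL problem that satisfies Eq. (1) and has $\mathrm{Ndim}(\mathcal{H})\le\mu<\infty$ is PAC-learnable. Specifically, let $\epsilon,\delta\in(0,1)$ and $\eta=\gamma\epsilon$. If*

$$n\ge\frac4\eta\left(\mu\log\frac{K^2}{\eta}+\log\frac1\delta\right), \tag{2}$$

*then with probability at least $1-\delta$, every ERM hypothesis $h$ has $\mathcal{L}^H_{\mathcal{D}}(h)\le\epsilon$. For a one-versus-all space, the same holds with $\tau K\log(4K/\eta)$ in place of $\mu\log(K^2/\eta)$.*

Call a hypothesis in $\mathcal{H}$ *bad* if it misses a random example with probability greater than $\eta$. Let $p$ be the probability that some bad hypothesis misses none of the $n$ training examples. We bound $G(n)$ from below in terms of $p$, and then from above.

**Lemma 1.** $\;p\,(1+\eta)^n\le G(n)$.

*Proof.* For $T\subseteq\{1,\dots,n\}$, let $E_T$ be the event that some bad hypothesis misses exactly the examples indexed by $T$. We claim that

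$$\Pr[E_T]\ge\eta^{|T|}\Pr[E_\emptyset]. \tag{3}$$

Condition on the examples outside $T$. If every bad hypothesis misses one of them, then $E_\emptyset$ is impossible. Otherwise, fix a bad hypothesis that misses none of them. By independence, it misses all the examples in $T$ with probability at least $\eta^{|T|}$, and then $E_T$ occurs. In both cases Eq. (3) holds conditionally, and averaging proves the claim.

On a given sample, the labeling produced by a hypothesis determines which examples it misses. Hence at most $G(n)$ of the events $E_T$ occur together. Since $\Pr[E_\emptyset]=p$,

$$G(n)\ge\sum_T\Pr[E_T]\ge p\sum_T\eta^{|T|}=p\,(1+\eta)^n. \qquad\square$$

**Lemma 2.** *Let $F\subseteq\{1,\dots,K\}^n$ have Natarajan dimension at most $\mu$, and let $c=\binom K2$. For every real $t\ge1$,*

$$|F|\le t^\mu(1+c/t)^n.$$

*Proof.* We use induction on $n$. The case $n=0$ is $|F|\le1\le t^\mu$. For $n\ge1$, let $F'$ be the set of prefixes of length $n-1$ of the members of $F$. For labels $a<b$, let $F_{ab}$ be the set of prefixes that extend in $F$ by both $a$ and $b$. A prefix with $r\ge1$ extensions lies in $F'$ and in $\binom r2\ge r-1$ of the sets $F_{ab}$, so

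$$|F|\le|F'|+\sum_{a<b}|F_{ab}|.$$

The dimension of $F'$ is at most $\mu$. If $F_{ab}$ shatters $I$, then $F$ shatters $I\cup\{n\}$, so each $F_{ab}$ is empty or has dimension at most $\mu-1$. By induction,

$$|F|\le(t^\mu+c\,t^{\mu-1})(1+c/t)^{n-1}=t^\mu(1+c/t)^n.\qquad\square$$

*Proof of Theorem 1.* Almost surely $h^*$ misses no training example, and then neither does any ERM hypothesis. By Eq. (1), a hypothesis with $\mathcal{L}^H_{\mathcal{D}}(h)>\epsilon$ has $\mathcal{L}^P_{\mathcal{D}}(h)>\eta$, so it is bad. It therefore suffices to show that $p\le\delta$.

The labelings of any $n$ instances form a class of dimension at most $\mu$, because a shattered set of positions cannot contain the same instance twice. Lemma 1 and Lemma 2 with $t=K^2/\eta$ give

$$p\le\left(\frac{K^2}{\eta}\right)^{\mu}\left(\frac{1+\eta/2}{1+\eta}\right)^n\le\left(\frac{K^2}{\eta}\right)^{\mu}e^{-\eta n/4}\le\delta, \tag{4}$$

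where we used $\frac{1+\eta/2}{1+\eta}=1-\frac{\eta}{2(1+\eta)}\le1-\frac\eta4$ and Eq. (2).

For a one-versus-all space, apply Lemma 2 with two labels and $t=4K/\eta$ to each of the $K$ binary classifiers. Since $(1+1/t)^K\le e^{\eta/4}\le1+\eta/2$, we get $G(n)\le(4K/\eta)^{\tau K}(1+\eta/2)^n$. Eq. (4) then holds with $(4K/\eta)^{\tau K}$ as its leading factor. $\square$

### 4.2 Further Discussion

The proof above does not depend on the following remarks.

**Remark on the Hypothesis Space**

Finite Natarajan dimension is necessary, by the usual no-free-lunch argument. Singleton candidate sets satisfy Eq. (1) with $\gamma=1$. If $\mathcal{H}$ shatters $2n$ points, draw instances uniformly from them, and choose the target uniformly among the $2^{2n}$ shattering patterns. A test point is absent from the sample with probability at least $1/2$, and any learner then mislabels it with probability at least $1/2$. Some target thus forces an expected hamming loss of at least $1/(4d)$. When $\mathrm{Ndim}(\mathcal{H})=\infty$, this happens for every $n$.

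**Remark on Measurability**

Lemma 1 needs the events $E_T$ to be measurable, which is automatic for a countable space of measurable hypotheses. For a given ERM learner $\mathcal{A}$, it is enough that $\mathcal{A}(Z)(\boldsymbol{x})$ be jointly measurable in the sample $Z$ and the instance $\boldsymbol{x}$.

To see this, redefine $p$ as the probability that $\mathcal{A}(Z)$ is bad. Let $h_T$ be the output of $\mathcal{A}$ after the examples in $T$ are replaced by fresh draws. Then $h_T$ is bad with probability $p$, almost surely misses no example outside $T$, and is independent of the original examples in $T$. The event that $h_T$ misses exactly the original examples in $T$ therefore has probability at least $p\eta^{|T|}$. The count in Lemma 1 applies to these events unchanged.

**Relation to Earlier Proofs**

The proof of Wang *et al.* [2020a] uses Natarajan's lemma to bound the VC-dimension $\nu$ of an auxiliary binary class by $O(\mu\log(\mu K))$. It then quotes a uniform convergence bound, which itself rests on Sauer's lemma, symmetrization and concentration. The resulting sample size is

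$$O\!\left(\frac{\nu\log(\nu/\eta)+\log(1/\delta)}{\eta^2}\right).$$

Here we read their accuracy parameter $\epsilon/\gamma$ as $\gamma\epsilon$, since Eq. (1) gives $\mathcal{L}^H_{\mathcal{D}}\le\mathcal{L}^P_{\mathcal{D}}/\gamma$.

The shortest earlier route we know skips the auxiliary class. It combines Natarajan's lemma with the double-sampling bound $p\le2G(2n)2^{-\eta n/2}$, valid for $n\ge8/\eta$ [Blumer *et al.*, 1989]. That route also reaches the order of Eq. (2), so we do not claim the rate as new. However, it needs a second sample, a binomial tail estimate, and a random-swap argument with a union bound. Lemma 1 replaces these steps by one conditioning and the binomial theorem. Its conclusion is also stronger: since $1+\eta\ge2^\eta$ on $[0,1]$, it gives $p\le G(n)2^{-\eta n}$ for every $n$.

## 5 Conclusion

In this paper, we proved the learnability theorem for MDPL by bounding the number of labelings of one sample from both sides. A failure probability of $p$ forces at least $p(1+\eta)^n$ labelings, while finite Natarajan dimension allows only subexponentially many. Lemma 1 uses nothing specific to candidate sets, so it applies to any realizable learning problem with a binary loss.

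## References

[Blumer *et al.*, 1989] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36(4):929–965, 1989.

[Clarkson and Shor, 1989] Kenneth L. Clarkson and Peter W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[Cour *et al.*, 2011] Timothée Cour, Benjamin Sapp, and Ben Taskar. Learning from partial labels. *J. Mach. Learn. Res.*, 12:1501–1536, 2011.

[Haussler and Long, 1995] David Haussler and Philip M. Long. A generalization of Sauer's lemma. *J. Combin. Theory Ser. A*, 71(2):219–240, 1995.

[Haussler and Welzl, 1987] David Haussler and Emo Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[Liu and Dietterich, 2014] Li-Ping Liu and Thomas G. Dietterich. Learnability of the superset label learning problem. In *ICML*, pages 1629–1637, 2014.

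[Natarajan, 1989] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.

[Sauer, 1972] Norbert Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13(1):145–147, 1972.

[Shalev-Shwartz and Ben-David, 2014] Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[Vapnik and Chervonenkis, 1971] Vladimir N. Vapnik and Alexey Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2):264–280, 1971.

[Wang *et al.*, 2020a] Haobo Wang, Weiwei Liu, Yang Zhao, Tianlei Hu, Ke Chen, and Gang Chen. Learning from multi-dimensional partial labels. In *IJCAI*, 2020.

[Wang *et al.*, 2020b] Kaifu Wang, Qiang Ning, and Dan Roth. Learnability with indirect supervision signals. In *NeurIPS*, 2020.
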